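# Lipschitz Solution Mappings over Arbitrary Symmetric Cones: A Characterization for Linear Complementarity Problems and Its Nonlinear Consequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the linear transformations on an arbitrary Euclidean Jordan algebra whose complementarity problem has a solution mapping that is Lipschitz continuous on its domain. The mapping may be multivalued, and neither monotonicity nor the Q-property is assumed. The criterion consists of uniform nonsingularity of the Jacobians of the normal map and a sign test on certain $2\times2$ matrices. For a $C^1$ transformation with a Lipschitz solution mapping, we deduce that the mapping splits over its whole domain into exactly $2^k$ branches, where $k$ is at most the number of simple components of the algebra. For continuous transformations, we give a sufficient condition that follows from the uniform Cartesian P-property and is necessary in the linear case.

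## 1. Introduction

Consider a Euclidean Jordan algebra $\mathbb V$ with symmetric cone $\mathcal K$. For a continuous $F:\mathbb V\to\mathbb V$ and $q\in\mathbb V$, the symmetric cone complementarity problem asks for an $x$ with
$$x\in\mathcal K,\qquad F(x)+q\in\mathcal K,\qquad \langle x,F(x)+q\rangle=0. \tag{1.1}$$
This includes problems over orthants, second-order cones, semidefinite cones and their products.

Let $\phi_F(q)$ be the solution set, and let $D_F=\{q:\phi_F(q)\ne\emptyset\}$. We say that $F$ has the *Q-property* if $D_F=\mathbb V$, and the *GUS-property* if every $\phi_F(q)$ is a singleton. The mapping $\phi_F$ is *Lipschitz* with constant $\kappa$ if
$$\operatorname{dist}(x,\phi_F(q'))\le\kappa\|q-q'\|\qquad\text{for all } q,q'\in D_F,\ x\in\phi_F(q). \tag{1.2}$$

Over the orthant, a matrix has both (1.2) and the Q-property exactly when it is a P-matrix [1–3]. Lipschitzian $Q_0$-matrices were characterized by nondegeneracy and a sign condition on principal pivotal transforms [3–5]. Stone [6] showed that a Lipschitzian matrix is nondegenerate and has a constant number of solutions on the interior of its domain. A description of all Lipschitzian matrices was conjectured in [7]; see also [8]. Coderivative criteria for the local version of (1.2) appear in [9, 10].

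For nonpolyhedral cones, Balaji et al. [11] proved that a monotone semidefinite linear problem satisfying (1.2) has the GUS-property. Necessary conditions for (1.2) under solvability assumptions were found in [12, 13]. Miao and Chen [14] proved two theorems on general Euclidean Jordan algebras:

- The uniform Cartesian P-property implies (1.2) [14, Theorem 3.1].
- A monotone linear transformation satisfying (1.2) has the ultra P-property and the GUS-property [14, Theorem 3.8].

A related sufficient condition for unique solvability is uniform nonsingularity [15], and strong regularity of individual solutions is studied in [16]. Recently, Ma and Sun [17] proved that the Aubin property implies strong regularity for $C^1$ generalized equations over $C^2$-cone reducible sets. With a covering argument, this shows in their setting that (1.2) and the Q-property imply the GUS-property. The Aubin property fails at boundary points of $D_F$, however, and these results do not identify the transformations that satisfy (1.2).

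We prove the following on every Euclidean Jordan algebra, without assuming monotonicity or the Q-property.

(i) A linear transformation satisfies (1.2) if and only if it satisfies conditions (R) and (S) of Section 2 (Theorem 3.6).

(ii) If $F$ is $C^1$ and satisfies (1.2), then $\phi_F$ has exactly $2^k$ global branches, where $k$ is determined by $F'(0)$ (Theorem 3.7). For such $F$, the GUS-property of $F$ and the ultra P-property of $F'(0)$ are each equivalent to the nonnegativity of finitely many minors of $F'(0)$ (Corollary 3.8). This contains [14, Theorem 3.8].

(iii) For continuous $F$, a condition on secants implies (1.2) (Theorem 3.9). An additional hypothesis is needed when there are more than two branches. This contains [14, Theorem 3.1], and its hypotheses are necessary when $F$ is linear.

The idea of testing signs in pivotal transforms comes from [3–5, 7]. Counting solutions across the boundaries of complementary cones is the method of [6].

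Throughout, $n=\dim\mathbb V$, $e$ is the identity element, and $\mathbb V=\mathbb V_1\times\cdots\times\mathbb V_m$ is the decomposition into simple components, whose ranks are $\mathbf r=(r_1,\dots,r_m)$. The space $\mathbb R^l$ carries the componentwise product.

## 2. Preliminaries

We use the basic theory of Euclidean Jordan algebras as presented in [18, 19]. Write $z_+=\Pi_{\mathcal K}(z)$ and $z_-=z_+-z$. Up to signs, the normal map of Robinson [20] is
$$N_F(z)=z_+-F(z_-).$$
The map $z\mapsto z_-$ is a bijection from the fiber $N_F^{-1}(q)$ onto $\phi_F(q)$, with inverse $x\mapsto F(x)+q-x$.

Suppose that $F$ is $C^1$ and satisfies (1.2). Then for each $z\in\mathbb V$ and $q'\in D_F$ there is $z'\in N_F^{-1}(q')$ with
$$\|z'_--z_-\|\le\kappa\|q'-N_F(z)\|,\qquad \|z'-z\|\le\Lambda\|q'-N_F(z)\|. \tag{2.1}$$
The constant $\Lambda$ is uniform for $z,q'$ in bounded sets, and is global if $F'$ is bounded on $\mathcal K$. In particular, $N_F:\mathbb V\to D_F$ is an open map.

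### Types, Walls and Folds

The *type* of an invertible $z$ is the vector $p$ whose entry $p_i$ counts the negative eigenvalues of $z_i\in\mathbb V_i$. The types form the *grid* $\prod_i\{0,\dots,r_i\}$. Two types are *adjacent* if they differ by a coordinate unit vector. We put $\bar p=\mathbf r-p$.

The elements of type $p$ form an open cone $\Omega_p$. It is connected, because the identity component of the automorphism group of a simple algebra acts transitively on Jordan frames.

Noninvertible elements are called *singular*. A *wall point* has exactly one zero eigenvalue. Wall points form a hypersurface that is dense in the singular set, and each lies between two adjacent types. Let $S_2$ be the set of elements with at least two zero eigenvalues, and $S_3$ the set of those with at least two in one simple component. These closed semialgebraic sets have codimension at least 2 and 3, respectively.

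By the differentiability of spectral operators [21], near any $\bar z\notin S_3$ we have
$$z_-=G(z)+\sum_j\max\{-\lambda_j(z),0\}\,c_j(z).$$
Here the $\lambda_j$ are the eigenvalues vanishing at $\bar z$, the $c_j$ are their idempotents, and $G,\lambda_j,c_j$ are $C^1$. So for $F\in C^1$, the map $N_F$ is locally pieced together from $C^1$ maps whose derivatives at $\bar z$ have the form
$$A_0+\sum_jt_jA_j,\qquad t_j\in\{0,1\},\quad \operatorname{rank}A_j\le1. \tag{2.2}$$

At a wall point there are two pieces, which agree on the wall. If their determinants have positive product, $N_F$ is a local bi-Lipschitz homeomorphism. If the product is negative, we call the point a *fold*. At a fold, both half-neighborhoods are mapped diffeomorphically to the same side of the image of the wall.

We use the dimension theory of semialgebraic sets [22]. We also use the fact that a closed set of Hausdorff dimension at most $n-2$ cannot disconnect a connected $n$-manifold.

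**Definition 2.1.** A linear transformation $L$ satisfies **(R)** if
$$\inf_{z\text{ invertible}}|\det N_L'(z)|>0,\qquad\text{where } N_L'(z)=I+(L-I)\Pi_{\mathcal K}'(-z).$$
In that case $\varepsilon(p)$ denotes the sign of $\det N_L'$ on $\Omega_p$, which we also call the sign of the points of $\Omega_p$. We put
$$C_\pm=C_\pm(L)=\bigcup_{\varepsilon(p)=\pm1}\overline{\Omega_p},\qquad \Sigma=C_+\cap C_-.$$

Note that $\varepsilon(0)=1$. Since $\|\Pi'_{\mathcal K}\|\le1$, small perturbations of $L$ preserve (R) and $\varepsilon$. Since $N_L(z)=N_L'(z)z$ for invertible $z$, condition (R) makes $N_L$ proper.

### Principal Subtransformations and Pivots

For an idempotent $f$, let $P_f$ be the orthogonal projection onto $\mathbb V_f=\{x:f\circ x=x\}$. The cone of $\mathbb V_f$ is $\mathcal K_f=\mathcal K\cap\mathbb V_f=P_f\mathcal K$. The map $F_f=P_fF|_{\mathbb V_f}$ is a *principal subtransformation*. The types of $\mathbb V_f$ are the $p\le\operatorname{rk}f$, where $\operatorname{rk}f$ lists the ranks of the components of $f$.

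Let $c$ be a primitive idempotent and $f=e-c$. The Peirce decomposition writes each element as $\eta c+h+v$, with $c\circ h=h/2$ and $v\in\mathbb V_f$. Let $g_h$ be the exponential of the derivation $u\mapsto4(h\circ(c\circ u)-c\circ(h\circ u))$. It is an automorphism that preserves types, and $g_hc=c+h+O(\|h\|^2)$.

**Lemma 2.2.** *Let $L$ satisfy (R), and let $f=e-c\neq0$ with $c$ primitive. Then $L_f$ satisfies (R), and its sign function is the restriction of $\varepsilon$. If $N_{L_f}$ is bi-Lipschitz on each of $C_\pm(L_f)$, then $N_L$ is bi-Lipschitz on each of $C_\pm(L)$ near $c$.*

*Proof.* The map $\Psi(\eta c+h+v)=g_h(\eta c+v)$ satisfies $\Psi(c)=c$ and $\Psi'(c)=I$. For $\eta>0$ and invertible $v$, its value has the type of $v$. Near $c$,
$$N_L\Psi(\eta c+h+v)=\big[\eta c+h-(I-P_f)Lv_-\big]+N_{L_f}(v)+R,$$
where
$$R=\eta(g_hc-c)-h+(g_h-I)v_+-L(g_h-I)v_-.$$
The Lipschitz constant of $R$ on the ball of radius $\delta$ about $c$ is $O(\delta)$. The other terms form a block triangular map. This gives the last assertion, and also $\det N_{L_f}'(v)=\lim_{t\downarrow0}\det N_L'(c+tv)$, which gives the first. ∎

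Let $E'$ be the projection onto a sum of simple components, and put $E=I-E'$ and $J=E-E'$. Under (R), the map $T=E-LE'$ is invertible, being the derivative of $N_L\circ J$ on $\operatorname{int}\mathcal K$. The *pivot* of $L$ on these components is $\widetilde L=T^{-1}(LE-E')$. It satisfies
$$N_{\widetilde L}=T^{-1}N_L\circ J. \tag{2.3}$$
A pivot exchanges the chosen components of $x$ and $y$ in the relation $y=Lx$. Hence a composition of pivots is a pivot, and pivoting on all components gives $L^{-1}$. By (2.3), a pivot preserves (R), replaces $p_i$ by $r_i-p_i$ in the chosen components, and multiplies all signs by one common sign.

**Definition 2.3.** Let $L$ satisfy (R). A *descendant* of $L$ is a transformation obtained from $L$ by finitely many pivots and passages to principal subtransformations. We call $L$ *admissible* if it also satisfies the following condition.

**(S)** Every descendant on $\mathbb R^2$ with two negative diagonal entries has nonpositive off-diagonal entries.

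A *crossing* is a unit square of the grid around which the signs alternate. An admissible $L$ without crossings is *elementary*.

Both properties pass to descendants. Every sub-box of the grid with more than one point is the grid of a descendant, with any chosen corner as origin. For a matrix, the values of $\varepsilon$ are the signs of the principal minors.

We recall two notions used in [14]. The *uniform Cartesian P-property* with modulus $\rho>0$ requires
$$\max_i\langle(x-x')_i,(F(x)-F(x'))_i\rangle\ge\rho\|x-x'\|^2\quad\text{for all }x,x'.$$
A linear $L$ has the *P-property* if $x=0$ whenever $x$ and $Lx$ operator commute and $x\circ Lx\in-\mathcal K$. It has the *ultra P-property* if all principal subtransformations of all $\Gamma^TL\Gamma$, $\Gamma\in\operatorname{Aut}(\mathcal K)$, have the P-property. For linear maps, GUS implies P, and P implies Q [19].

## 3. Main Results

We begin with two consequences of Lipschitz continuity. For linear transformations with the Q-property, the first is due to Balaji [12, Lemma 4].

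**Lemma 3.1.** *If $F$ is continuous and $\phi_F$ is Lipschitz with constant $\kappa$, then so is $\phi_{F_f}$ for every idempotent $f$.*

*Proof.* It suffices to treat $f=e-c$ with $c$ primitive. Let $x\in\phi_{F_f}(q)$, and write $y=F_f(x)+q$ and $F(x)=\eta c+h+F_f(x)$. For large $t$, the elements
$$x_t=g_{h/t}x,\qquad y_t=g_{h/t}(y+(t+\eta)c)$$
are complementary. Moreover, $q_t:=y_t-F(x_t)=q+tc+o(1)$.

In the same way, any $q'\in D_{F_f}$ gives points $q_t'=q'+tc+o(1)$ of $D_F$. Choose $x_t'\in\phi_F(q_t')$ with $\|x_t'-x_t\|\le\kappa\|q-q'\|+o(1)$, and let $x'$ be a cluster point. Then
$$0=\langle x_t',F(x_t')+q'\rangle+t\langle x_t',c\rangle+o(1).$$
Thus $\langle x',c\rangle=0$, so $x'\in\mathcal K_f$, and $\langle x',F_f(x')+q'\rangle\le0$. Applying $P_f$ to $F(x_t')+q_t'\in\mathcal K$ gives $F_f(x')+q'\in\mathcal K_f$. Hence $x'\in\phi_{F_f}(q')$, and $\|x'-x\|\le\kappa\|q-q'\|$. ∎

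**Lemma 3.2.** *Let $F$ be $C^1$ and $\phi_F$ Lipschitz. At every invertible $z$, the derivative $N_F'(z)$ is invertible and $\|N_F'(z)^{-1}\|\le\Lambda$, with $\Lambda$ as in (2.1). Folds are mapped to boundary points of $D_F$.*

*Proof.* Write $N=N_F$. Wherever $N'(z)$ is invertible, (2.1) gives the bound. So invertibility holds either everywhere or nowhere on each $\Omega_p$. It holds on $\Omega_0$.

Suppose that it holds on $\Omega_p$ and fails on an adjacent $\Omega_{p'}$. Let $N_1,N_2$ be the corresponding pieces at a common wall point. By the bound, $N_1$ is a local diffeomorphism there. The map $H=N_1^{-1}N_2$ is $C^1$ and fixes the wall pointwise.

Take coordinates $(w,\lambda)$ in which the wall is $\lambda=0$, and write $H=(H_1,H_2)$. Then $(H_1,\lambda)$ is also a coordinate system. In it, $\partial H_2/\partial\lambda=0$ on $\Omega_{p'}$, because $H'$ is singular there. So $H$ maps nearby points of $\Omega_{p'}$ into the wall.

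The set $N(\Omega_{p'})$ therefore contains the image of a point of $\partial\Omega_p$. Being open in $D_F$, it contains the image of a nonempty open subset of $\Omega_p$, and so has positive measure. This contradicts Sard's theorem.

Finally, the image of a small neighborhood of a fold is relatively open in $D_F$ and lies on one side of a hypersurface. This proves the last assertion. ∎

For sufficiency, we first treat elementary transformations.

**Lemma 3.3.** *Under (R), three consecutive types on a grid line cannot have alternating signs.*

*Proof.* By passing to a descendant, we may assume that $\mathbb V$ is simple of rank two, so that $n\ge3$, and that $\varepsilon=(1,-1,1)$. Choose a positively homogeneous homeomorphism $\iota:\mathcal K\to\overline{\mathbb V\setminus\mathcal K}$ fixing $\partial\mathcal K$. Replace $N_L$ by $\iota$ on $\mathcal K$, and by $z\mapsto-L\iota(-z)$ on $-\mathcal K$.

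All wall points were folds, so the new map is a proper local homeomorphism of $\mathbb V\setminus\{0\}$ to itself. That space is simply connected, so the map is a homeomorphism. It sends $\Omega_1$ onto the convex set $\operatorname{int}\mathcal K\cap L(-\operatorname{int}\mathcal K)$. This is impossible, since $\Omega_1$ is homotopy equivalent to the sphere of dimension $n-2$. ∎

**Proposition 3.4.** *If $L$ is elementary, then $N_L$ is bi-Lipschitz on each of $C_\pm$. If $\varepsilon\equiv1$, then $N_L$ is onto. Otherwise $N_L(C_+)=N_L(C_-)$.*

*Proof.* Write $N=N_L$, and let $d$ be its Brouwer degree. Call two distinct invertible points *twins* if they have the same sign and the same image.

**Step 1. It suffices to show that no elementary transformation on $\mathbb V$ has twins.**

First, the elementary transformations form an open set. A descendant on $\mathbb R^2$ with negative diagonal has negative determinant, since there are no crossings. By (S), its off-diagonal entries are then strictly negative. Every descendant on $\mathbb R^2$ arises by removing elements of a Jordan frame one at a time, with pivots before and after each removal. There are finitely many such patterns, the frames form a compact set, and the resulting matrix depends continuously on $L$ and the frame. Openness follows.

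Choose $\delta>0$ so that all maps within $\delta$ of $L$ are elementary with the same $\varepsilon$. Suppose that invertible points of equal sign satisfy $\|N(z)-N(z')\|<\delta\|z_--z_-'\|$. Then a rank-one perturbation of $L$ of norm less than $\delta$ makes them twins. So the absence of twins gives
$$\|z_--z_-'\|\le\delta^{-1}\|N(z)-N(z')\|$$
on each of $C_\pm$. Since $z=N(z)+(L-I)z_-$, the map $N$ is bi-Lipschitz there.

If $\varepsilon\equiv1$, properness and invariance of domain make $N$ onto. Otherwise, near the image of a fold there are fibers consisting of one invertible point of each sign, so $d=0$. Then $N(C_+)$ and $N(C_-)$ agree outside the image of the singular set. Taking closures shows that they are equal.

We now use induction on the rank of $\mathbb V$. There are no twins in rank one, so assume that the rank is at least two.

**Step 2. Twins have types $p$ and $\bar p$ for some $p$.**

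Let $z,z'$ be invertible points with the same image and with types satisfying $p+p'\ne\mathbf r$. After replacing $L$ by $L^{-1}$ and using (2.3) if necessary, we have $p_i+p_i'<r_i$ for some $i$.

The $i$th component of $z_-+z_-'$ is a combination of fewer than $r_i$ primitive idempotents. It is singular, because the determinant of $\mathbb V_i$ is homogeneous of degree $r_i$ and affine along each primitive idempotent. Hence some primitive idempotent $c$ is orthogonal to both $z_-$ and $z_-'$. We record that
$$z+tc\in\Omega_p,\qquad z'+tc\in\Omega_{p'},\qquad N(z+tc)=N(z'+tc)\qquad(t\ge0). \tag{3.1}$$

Put $f=e-c$. The points $P_fz_+-z_-$ and $P_fz_+'-z_-'$ have the same image under $N_{L_f}$. They lie in the closures of the cones of types $p$ and $p'$ in $\mathbb V_f$. If $\varepsilon(p)=\varepsilon(p')$, induction gives $z_-=z_-'$, and so $z=z'$. This proves the claim.

Suppose now that $\mathbb V=\mathbb R^2$ and twins exist. A pivot gives a matrix $M$ with $\det M>0$ and $Mx<0$ for some $x>0$. This is impossible if the diagonal is positive, and a negative diagonal would be a crossing. If, say, $m_{11}<0<m_{22}$, then (S) for the pivot on the first index gives $m_{21}\ge0$. Then $(Mx)_2>0$, a contradiction. So we may assume $n\ge3$.

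**Step 3. General position.**

Suppose that twins exist. They persist under small changes of $L$ and of their common image.

Consider the triples $(z,z',M)$ with $z\ne z'$ singular and $N_M(z)=N_M(z')$. Here $z_-\ne z_-'$, so the equation imposes $n$ independent linear conditions on $M$. The triples form a semialgebraic set of dimension at most $2(n-1)+n^2-n$. After a small perturbation of $L$, the pairs belonging to $M=L$ therefore form a set of dimension at most $n-2$.

Thus there is a closed semialgebraic set $B\supset N(S_2)$, of dimension at most $n-2$, such that each fiber over $\mathbb V\setminus B$ has at most one singular point. Such a point is a wall point. Also $\dim N^{-1}(B)\le n-2$, because $N$ is an immersion on the walls and on each $\Omega_p$. These properties are preserved by pivots.

Moving a wall point to either side of its wall and using Step 2 gives the following fact.

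**(A)** In a fiber over $\mathbb V\setminus B$, a wall point that is not a fold is the only point of its sign.

Here the sign of such a point is the common sign of its two adjacent types.

For $q\notin B$, let $\nu(q)$ be the size of the fiber. It is finite by properness and bounded by semialgebraicity. If the fiber has no fold, then $\nu$ is constant near $q$, and the numbers $n_\pm(q)$ of points of each sign satisfy $n_+-n_-=d$. If the fiber has a fold, then $\nu$ takes the values $\nu(q)\pm1$ on the two sides of the image of the wall.

Let $\mu=\max\nu$, and let $U\subset\mathbb V\setminus B$ be the open set where it is attained. On $U$ we have $n_\pm=\mu_\pm:=(\mu\pm d)/2$, and elsewhere $n_\pm\le\mu_\pm$. Since twins exist, $\max\mu_\pm\ge2$.

If $\min\mu_\pm=0$, there are no folds, so $U=\mathbb V\setminus B$. Any wall point outside $N^{-1}(B)$ then contradicts (A). Two cases remain.

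**Step 4. The case $\min\mu_\pm\ge2$.**

By (A), all points over $U$ are invertible. Folds exist and $\mathbb V\setminus B$ is connected, so $U$ has a boundary point outside $B$. The fiber over any such point contains a fold, at which two points of the nearby fibers over $U$ merge.

Hence some fiber over $U$ contains points of adjacent types $p,p'$ with opposite signs. By Step 2, its other points have types $\bar p$ and $\bar p'$, and both occur. If $p=\bar p$, the types $p',p,\bar p'$ contradict Lemma 3.3. Similarly $p'\ne\bar p'$. Thus $\mu_\pm=2$. Moreover, $p$ is not adjacent to $\bar p'$, and equivalently $\bar p$ is not adjacent to $p'$, since otherwise the four types would form a crossing.

Put
$$Y=\{(z,w)\in\Omega_p\times\Omega_{\bar p'}:N(z)=N(w)\},\qquad Y_U=\{(z,w)\in Y:N(z)\in U\}.$$
Then $Y$ is an $n$-manifold with local coordinate $N(z)$, and $Y_U$ is nonempty and open. For each pair in $Y_U$, the fiber has one point of each of the four types. We claim the following.

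**(B)** If $(z,w)$ is a limit of pairs in $Y_U$ and $N(z)\notin B$, then $z\ne w$, and either $(z,w)\in Y_U$ or one of $z,w$ is a fold.

Indeed, $z=w$ would be a wall point between $p$ and $\bar p'$. If $N(z)\in U$, both points are invertible, so the pair is in $Y_U$. Otherwise two points merge at a fold. Their types are $\{p,p'\}$ or $\{\bar p,\bar p'\}$, so the fold is $z$ or $w$.

By (B), $Y_U$ is open and closed in the part of $Y$ over $\mathbb V\setminus B$. It is therefore dense in some component of $Y$. Since $p+\bar p'\ne\mathbf r$, we may apply (3.1), after inverting $L$ if necessary. The path $(z+tc,w+tc)/(1+t)$ stays in that component and tends to $(c,c)$. So $Y_U$ has points arbitrarily close to $(c,c)$, and $c\in C_+\cap C_-$.

By induction and Lemma 2.2, there is a closed ball $O'$ about $c$ such that $N$ is bi-Lipschitz on each of $O'\cap C_\pm$. Choose a smaller open ball $O$ about $c$ such that $z\in O$, $w\in O'$ and $N(z)=N(w)$ imply $w\in\operatorname{int}O'$. The set
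$$\{z\in O\setminus N^{-1}(B):(z,w)\in Y_U\text{ for some }w\in O'\}$$
is nonempty and open. It is also relatively closed, by (B). Indeed, a fold belongs to both $C_+$ and $C_-$, so a fold in $O'$ shares its image with no other point of $O'$.

By connectedness, $O\setminus N^{-1}(B)\subset\Omega_p$. But $O$ meets $\Omega_{\bar p'}$, a contradiction.

**Step 5. The case $\min\mu_\pm=1$.**

Here $d\ne0$. We use the following construction. Let $f\ne e$ be an idempotent with $\varepsilon(\operatorname{rk}f)=-1$. By induction, a dense set of points of $\operatorname{int}\mathcal K_f$ have the form $N_{L_f}(v)$, with $v$ invertible in $\mathbb V_f$ and of negative sign. For large $t$, the point $v+t(e-f)$ has the type of $v$ and satisfies
$$N(v+t(e-f))=N(v)+t(e-f)\in\operatorname{int}\mathcal K. \tag{3.2}$$
To see the inclusion, pair with unit vectors $u\in\mathcal K$. The coefficient $\langle u,e-f\rangle\ge0$ vanishes only for $u\in\mathcal K_f$, where $\langle u,N(v)\rangle>0$. Compactness gives (3.2).

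We claim that $\mu=3$ and that, after a pivot, some fiber over $U$ contains twins of types $0$ and $\mathbf r$.

*Suppose first that $d<0$*, so $\mu_+=1$. Each $q\in\operatorname{int}\mathcal K\setminus B$ is a positive point of its own fiber. That fiber has no fold, since a fold would produce a second positive point nearby. It therefore has $\mu_-\ge2$ negative points, which are invertible by (A).

It follows that the open set $N^{-1}(\operatorname{int}\mathcal K)$ contains no singular point. By properness it covers $\operatorname{int}\mathcal K$, so each of its components is homeomorphic to $\operatorname{int}\mathcal K$. By Step 2, the types of the negative components form a set $\{p,\bar p\}$. We may assume $\sum p_i\le\sum\bar p_i$, so that $p\ne\mathbf r$.

Let $\mathcal I$ be the compact connected manifold of idempotents $f$ with $\operatorname{rk}f=p$. For $f\in\mathcal I$, the point $v$ in (3.2) has a type that is at most $p$ and lies in $\{p,\bar p\}$. So its type is $p$, that is, $v\in-\operatorname{int}\mathcal K_f$. Hence $L_f^{-1}\mathcal K_f\subset-\mathcal K_f$, and $L_f^{-1}f\in-\operatorname{int}\mathcal K_f$.

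By compactness, for one large $t$ the continuous map
$$f\mapsto L_f^{-1}f+t(e-f)$$
sends $\mathcal I$ into a component of $N^{-1}(\operatorname{int}\mathcal K)$. It has a continuous left inverse, which assigns to $z$ the support idempotent of $z_-$. So $\mathcal I$ is contractible. A contractible compact manifold without boundary is a point, and hence $p_i\in\{0,r_i\}$ for every $i$. Then $p\ne\bar p$, so $\mu_-=2$, and a pivot sends $p,\bar p$ to $0,\mathbf r$.

*Suppose next that $d>0$.* If $\varepsilon(\mathbf r)=-1$, inversion reverses all signs and returns us to the previous case. Otherwise there is a negative type other than $\mathbf r$. By (3.2) and a small perturbation, some $q\in\operatorname{int}\mathcal K\setminus B$ has a fiber of invertible points that includes a negative one. Then $q\in U$, and the point $q$ has a twin. By Step 2 this twin has type $\mathbf r$ and is unique. The claim follows.

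Now put
$$U_0=\operatorname{int}\mathcal K\cap L(-\operatorname{int}\mathcal K),\qquad X=\mathbb V\setminus(\mathcal K\cup-\mathcal K).$$
The set $X$ is connected, since $n\ge3$. By the claim, $\varepsilon(\mathbf r)=1$ and $N(X)$ meets $U_0\setminus B$.

Let $q\in\partial U_0\setminus B$. Its fiber contains $q$ and $L^{-1}q$. One of these is a wall point, and the other is invertible and positive. By (A), the wall point is a fold. A third point in the fiber would give $\nu\ge4$ nearby, so $q\notin N(X)$.

As $X\setminus N^{-1}(B)$ is connected, we obtain $N(\overline X)\subset\overline{U_0}$. Thus the boundaries of $\mathcal K$ and $L(-\mathcal K)$ both lie in $\mathcal K\cap L(-\mathcal K)$, which forces $\mathcal K=L(-\mathcal K)$. Every nonzero point of $\partial\mathcal K$ then has two singular preimages, so $\partial\mathcal K\subset B$. This contradicts $\dim B\le n-2$. ∎

The next lemma shows that crossings force $L$ to decouple. The *graph* of $L$ has vertices $1,\dots,m$, with an arrow $i\to j$ if $i\ne j$ and the block $L_{ij}:\mathbb V_j\to\mathbb V_i$ is nonzero.

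**Lemma 3.5.** *If $L$ is admissible and has a crossing in the coordinate directions $i,j$, then its graph has no path from $i$ to $j$.*

*Proof.* We first reduce to matrices. Reachability is determined by which sums of simple components are $L$-invariant, so pivots preserve it.

If $r_s\ge2$, then $L_{e-c}$ has the same graph as $L$ for a generic primitive $c\in\mathbb V_s$. Indeed, the spaces $\mathbb V_s\cap\mathbb V_{e-c}$ span $\mathbb V_s$, so each nonzero off-diagonal block stays nonzero for some $c$. It depends analytically on $c$, which ranges over a connected manifold.

Using these two operations, we pass to a unit $m$-cube of the grid containing the crossing, with a vertex of the crossing as origin. This gives an admissible matrix with the same reachability relation.

Let $A$ be a $2\times2$ descendant with $a_{11}<0<\det A$. Condition (S) for its pivot on the first index gives $a_{12}\le0\le a_{21}$. Together with (S) itself, this yields two facts about $2\times2$ descendants.

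(a) If $A$ is a crossing, that is, $a_{11},a_{22}<0<\det A$, then $A$ is diagonal.

(b) If $a_{11}<0<\det A/a_{22}$, then $a_{12}<0$.

Take an admissible matrix $M$ of least order $l$ that has a crossing principal submatrix and a path between its two indices. A shortest such path uses all indices. We label it $1\to2\to\cdots\to l$, so that $m_{st}=0$ for $t>s+1$. By (a), $l\ge3$.

*Suppose that $l\ge4$*, and put $\Delta=m_{11}m_{22}-m_{12}m_{21}$. If $\Delta/m_{22}<0$, pivot on index 2 and delete it. This leaves a crossing at $\{1,l\}$ and the path $1\to3\to\cdots\to l$. Otherwise $m_{22}<0$ or $\Delta/m_{11}<0$. Delete index 1, pivoting on it first in the latter case. This leaves a crossing at $\{2,l\}$ and the path $2\to\cdots\to l$. Each case contradicts minimality.

*Suppose that $l=3$.* Then $m_{11},m_{33}<0$, $m_{13}=m_{31}=0$ and $m_{12}m_{23}\ne0$. Put
$$g=m_{22},\qquad a=m_{21}m_{12}/m_{11},\qquad b=m_{23}m_{32}/m_{33}.$$
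Pivots on indices 1 and 3 preserve these hypotheses and permute the four nonzero numbers $g$, $g-a$, $g-b$, $g-a-b$. The Schur complement $A$ of $m_{22}$ has
$$a_{11}=m_{11}\frac{g-a}g,\quad a_{22}=m_{33}\frac{g-b}g,\quad a_{12}=-\frac{m_{12}m_{23}}g,\quad \det A=m_{11}m_{33}\frac{g-a-b}g.$$

If the four numbers have the same sign, $A$ contradicts (a).

If exactly two are negative, we may assume $g<0$. Since $g+(g-a-b)=(g-a)+(g-b)$, the other negative number is $g-a$ or $g-b$. The principal submatrix on $\{1,2\}$ or on $\{2,3\}$ then contradicts (a).

In the remaining case, we may assume that $g-a-b$ alone has a different sign. Then $A$ has negative diagonal, so (S) gives $m_{12}m_{23}/g>0$. Applying (b) to the Schur complements of $m_{33}$ and of $m_{11}$ gives $m_{12}<0$ and $m_{32}<0$. Also $b/g>0$, whence $m_{23}/g>0$. Thus $m_{12}m_{23}/g<0$, a contradiction. ∎

Call the strongly connected components of the graph *classes*. For a class $\alpha$, let $L_\alpha$ be its diagonal block and $z_\alpha$ the corresponding part of $z$. Under (R), we call $\alpha$ a *fold class* if the sign function of $L_\alpha$ is not constant. If there are $k$ fold classes, the *chambers* of $L$ are
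$$C_s=\{z: z_\alpha\in C_{s_\alpha}(L_\alpha)\text{ for every fold class }\alpha\},\qquad s\in\{+,-\}^k.$$

**Theorem 3.6.** *Let $L$ be a linear transformation on a Euclidean Jordan algebra. Then $\phi_L$ is Lipschitz if and only if $L$ satisfies (R) and (S). In that case, with $k\le m$ the number of fold classes:*

(a) *no path joins two different fold classes;*

(b) *$N_L$ maps each chamber bi-Lipschitz onto $D_L$;*

(c) *$\phi_L$ is the union of $2^k$ single-valued Lipschitz branches on $D_L$, whose values are pairwise distinct on $\operatorname{int}D_L$;*

(d) *the interiors of the chambers are the components of $\mathbb V\setminus\Sigma$.*

*Proof.* Suppose that $\phi_L$ is Lipschitz. Lemma 3.2 gives (R). By Lemma 3.1, (2.1) and (2.3), every descendant has a Lipschitz solution mapping.

Let $M$ be a descendant on $\mathbb R^2$ with negative diagonal. The point $(1,0)$ is a fold and is fixed by $N_M$, so it lies in $\partial D_M$. On the other hand, $D_M$ contains the cone generated by $(0,1)$ and $(-m_{11},-m_{21})$. If $m_{21}>0$, that cone has $(1,0)$ in its interior. Hence $m_{21}\le0$, and by symmetry $m_{12}\le0$. This proves (S).

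Conversely, let $L$ be admissible. By Lemma 3.5, every $L_\alpha$ is elementary. The equation $N_L(z)=q$ is the block triangular system
$$N_{L_\alpha}(z_\alpha)=q_\alpha+\sum_{\beta\ne\alpha}L_{\alpha\beta}(z_\beta)_-. \tag{3.3}$$
In particular, $\varepsilon$ is the product of the sign functions of the $L_\alpha$. Two fold classes therefore produce a crossing, and Lemma 3.5 gives (a).

Applying Proposition 3.4 to (3.3), one class at a time, shows that $N_L$ is bi-Lipschitz on each chamber.

Now let $N_L(z)=q$, and fix $s$. Let $\mathcal A$ be the set of non-fold classes reachable from a fold class. By (a), the equations for $\mathcal A$ involve only $\mathcal A$, and the equation for a fold class involves only that class and $\mathcal A$. Keep $z_\alpha$ for $\alpha\in\mathcal A$. For each fold class, use Proposition 3.4 to replace $z_\alpha$ by the point of $C_{s_\alpha}(L_\alpha)$ with the same image under $N_{L_\alpha}$. The remaining equations can be solved successively, since their maps $N_{L_\alpha}$ are bijective. This gives a point of $C_s$ over $q$ and proves (b).

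The branches are $\psi_s(q)=\big((N_L|_{C_s})^{-1}(q)\big)_-$. They are Lipschitz, so $\phi_L$ is Lipschitz. By invariance of domain, $N_L$ maps $\operatorname{int}C_s$ onto $\operatorname{int}D_L$. The sets $\operatorname{int}C_s$ are disjoint with union $\mathbb V\setminus\Sigma$. This gives (c).

For (d), it suffices to show that $\operatorname{int}D_L$ is connected. For adjacent types $p,p'$, the sets $N_L(\Omega_p)$ and $N_L(\Omega_{p'})$ lie in one component of it. Indeed, either they overlap, or $N_L$ is a local homeomorphism on the common wall. The grid is connected and these images have dense union in $D_L$, so (d) follows. ∎

The linear theorem determines the global structure of smooth nonlinear problems.

**Theorem 3.7.** *Let $F$ be $C^1$ and $\phi_F$ Lipschitz. Then $L=F'(0)$ is admissible, and $N_F$ maps each of the $2^k$ chambers of $L$ homeomorphically onto $D_F$. Hence $\phi_F$ is the union of $2^k$ branches on $D_F$, whose values are pairwise distinct on $\operatorname{int}D_F$. The branches are Lipschitz on bounded sets, and globally Lipschitz if $F'$ is bounded on $\mathcal K$.*

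*Proof.* We may assume $F(0)=0$. Write $N=N_F$ and $D=D_F$.

**Step 1. $L$ is admissible.** Let $x\in\phi_L(q)$ and $x'\in\phi_L(q')$. Put $q_t=t(Lx+q)-F(tx)$, and define $q_t'$ likewise. Then $tx\in\phi_F(q_t)$ and $q_t'\in D$. Choose $x_t\in\phi_F(q_t')$ with $\|x_t-tx\|\le\kappa\|q_t-q_t'\|$. A cluster point of $x_t/t$ as $t\downarrow0$ lies in $\phi_L(q')$, within $\kappa\|q-q'\|$ of $x$. So Theorem 3.6 applies to $L$.

The Lipschitz constant of $N-N_L$ on small balls about $0$ tends to zero. Hence $N$ is injective on each chamber near $0$. By Lemma 3.2, $\det N'$ has sign $\varepsilon(p)$ throughout $\Omega_p$.

**Step 2. $\phi_F(0)=\{0\}$.** We use induction on the rank. A nonzero $x\in\phi_F(q)\cap\partial\mathcal K$ belongs to $\phi_{F_f}(P_fq)$ for some $f\ne e$. Lemma 3.1 and induction give $\|x\|\le\kappa\|q\|$. So $N$ is proper on the singular set.

Suppose that $0\ne x\in\phi_F(0)$. Then $x\in\operatorname{int}\mathcal K$, so $0\in\operatorname{int}D$ by Lemma 3.2. If folds existed, they would accumulate at $0$ and have images in $\partial D$. Hence $\varepsilon\equiv1$.

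The determinant of (2.2) is affine in each $t_j$, so it is positive for all $t_j\in[0,1]$. Clarke's theorem [23] states that a locally Lipschitz map whose generalized Jacobian at a point contains only invertible matrices has a Lipschitz local inverse there. Thus $N$ is a local bi-Lipschitz homeomorphism off $S_3$.

The closed sets $B_3=N(S_3)$ and $N^{-1}(B_3)$ have Hausdorff dimension at most $n-3$, so their complements are connected. The complement of $B_3$ is also simply connected, because the cone from a generic point over a polygonal loop in it misses $B_3$.

Segments in $\mathbb V\setminus B_3$ lift from any initial preimage. Indeed, by (2.1), $z_-$ is $\kappa$-Lipschitz in $q$ along a lift, so a partial lift has a limit at its endpoint. Therefore $N:\mathbb V\setminus N^{-1}(B_3)\to\mathbb V\setminus B_3$ is a covering, and so is injective. But disjoint neighborhoods of $0$ and $-x$ are both mapped onto neighborhoods of $0$. This is a contradiction.

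Consequently $\|x\|\le\kappa\|q\|$ for all $x\in\phi_F(q)$, and $N$ is proper.

**Step 3. Each chamber is one sheet.** Put $B=N(S_2)$ and $Z=N^{-1}(B)$. These closed sets have Hausdorff dimension at most $n-2$. So $D\setminus B=N(\mathbb V\setminus Z)$ is connected and dense in $D$.

The map $N:C_s\to D$ is a local homeomorphism off $S_2$. At a fold, this holds because the two half-neighborhoods lie in different chambers and each maps onto a relative neighborhood in $D$. Hence $N:C_s\setminus Z\to D\setminus B$ is a finite covering. Steps 1 and 2, applied near $q=0$, show that it has one sheet. Let $\zeta_s$ be its inverse.

Properness gives $N(C_s)=D$. Since $N$ is open onto $D$, every fiber has at most $2^k$ points.

Suppose that $z,z'\in C_s$ lie in one fiber, and choose disjoint open neighborhoods of the points of that fiber. For a small ball $O$ about $z$, the connected set $\zeta_s(N(O\setminus Z))$ lies in their union and meets $O$. It therefore lies in the neighborhood of $z$. As $N(O)$ is open in $D$, the same set has points arbitrarily close to $z'$. So $z=z'$.

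Thus $\zeta_s$ extends to a homeomorphism $D\to C_s$. Invariance of domain shows that the branches $(\zeta_s)_-$ have distinct values on $\operatorname{int}D$.

Finally, (2.1), continuity and finiteness of the fibers give $\|\zeta_s(q')-\zeta_s(q)\|\le\Lambda\|q'-q\|$ for $q'\in D$ near any given $q\in D$. So $\zeta_s$ is Lipschitz with respect to the length of paths in bounded subsets of $D$. Any $q,q'\in D$ are joined by the image of a segment $[z,z']$ as in (2.1), and this path has length $O(\|q-q'\|)$. The constants are uniform on bounded sets, and global if $F'$ is bounded on $\mathcal K$. ∎

**Corollary 3.8.** *Let $F$ be $C^1$, let $\phi_F$ be Lipschitz, and put $L=F'(0)$. The following are equivalent:*

(a) *$F$ has the GUS-property;*

(b) *$F$ has the Q-property;*

(c) *some $q\in\operatorname{int}D_F$ has an odd number of solutions;*

(d) *$\det L_f\ge0$ whenever $\mathbb V_f$ is a sum of simple components of $\mathbb V$;*

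(e) *$L$ has the ultra P-property.*

*Proof.* We show that each statement is equivalent to $k=0$, that is, to $\varepsilon\equiv1$.

If $k=0$, then $D_F$ is open and closed, so (a)–(c) hold. If $k\ge1$, folds exist, so $D_F\ne\mathbb V$, and $2^k$ is even. Then (a)–(c) fail.

The determinants in (d) are nonzero, and their signs are the values of $\varepsilon$ at the corners of the grid. Each grid line is the grid of a descendant on a simple algebra. There, the closure of the cone of an intermediate type separates the smaller types from the larger ones. By Theorem 3.6(d), the sign therefore changes at most once along the line. So positivity at all corners forces $\varepsilon\equiv1$.

If $k=0$ and $\Gamma\in\operatorname{Aut}(\mathcal K)$, the identity $\phi_{\Gamma^TL\Gamma}(\Gamma^Tq)=\Gamma^{-1}\phi_L(q)$ shows that $\Gamma^TL\Gamma$ is admissible with constant sign. The same holds for its principal subtransformations. They have the GUS-property, and hence the P-property. Conversely, (e) gives the Q-property of $L$, so $k=0$. ∎

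A monotone $F$ satisfies (d), so [14, Theorem 3.8] is a special case. We now turn to a sufficient condition that needs no differentiability. By Theorem 3.6(d), admissible transformations with the same sign function have the same chambers.

**Theorem 3.9.** *Let $\mathcal M$ be a family of admissible transformations with a common sign function and $2^k$ chambers, all of whose branches are $\kappa$-Lipschitz. Let $F$ be continuous, and suppose that for all $x,x'\in\mathcal K$ there is $M\in\mathcal M$ with*
$$F(x)-F(x')=M(x-x').$$
*If $k\ge2$, suppose also that some $q$ has $2^k$ solutions. Then $\phi_F$ is Lipschitz with constant $\kappa$.*

*Proof.* For any $z,z'$, we have $N_F(z)-N_F(z')=N_M(z)-N_M(z')$ for some $M\in\mathcal M$. Hence, on each chamber,
$$\|z_--z_-'\|\le\kappa\|N_F(z)-N_F(z')\|. \tag{3.4}$$
So $N_F$ is injective on each chamber, and taking $z'=0$ shows that it is proper. Moreover, $N_F(\Sigma)$ and $N_F(\mathbb V\setminus\Sigma)$ are disjoint, because this holds for each $N_M$.

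The set $N_F(\operatorname{int}C_s)=N_F(C_s)\setminus N_F(\Sigma)$ is therefore connected, open, and closed in $\mathbb V\setminus N_F(\Sigma)$. Any two of these sets are equal or disjoint. If all are equal, then $N_F(C_s)=D_F$ for every $s$, and (3.4) proves the theorem.

This is the situation when $k=0$. It is also the situation when some fiber has $2^k$ points, since each chamber contains at most one of them, and so none lies in $\Sigma$.

The remaining case is $k=1$ with disjoint images. Then $N_F$ is injective and proper, hence onto. By (3.4), $\phi_F$ is $\kappa$-Lipschitz on each of two closed sets covering $\mathbb V$. A segment from one set to the other meets their intersection, so $\phi_F$ is $\kappa$-Lipschitz on $\mathbb V$. ∎

**Remark 3.10.** For linear $F$, the hypotheses of Theorem 3.9 are necessary for Lipschitz continuity: take $\mathcal M=\{F\}$ and apply Theorem 3.6.

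They also follow from the uniform Cartesian P-property, with $k=0$ and any $\kappa>1/\rho$. Let $u=x-x'\ne0$ and $v=F(x)-F(x')$. Choose $i$ with
$$a:=\langle u_i,v_i\rangle/\|u_i\|^2\ge\rho\|u\|^2/\|u_i\|^2,$$
and a skew-adjoint $W$ on $\mathbb V_i$ with $Wu_i=v_i-au_i$. Let a hat denote the components other than $i$, and put $\theta(w)=\langle w_i,u_i\rangle/\|u_i\|^2$. For $t>0$, define
$$Mw=\big(aw_i+Ww_i,\ \ t\hat w+\theta(w)(\hat v-t\hat u)\big).$$
Then $Mu=v$. The first block is strongly monotone, so the component $w_i$ of the solution is unique and $1/a$-Lipschitz in $q$. The rest is
$$\hat w=\big(\theta(w)(\hat u-\hat v/t)-\hat q/t\big)_+.$$
So $\phi_M$ is single-valued, with Lipschitz constant at most $\|u\|/(a\|u_i\|)+O(1/t)\le1/\rho+O(1/t)$. Taking $t$ large recovers [14, Theorem 3.1], including its constant $1/\rho$.

## 4. A Special Linear Transformation

For real numbers $b_1,\dots,b_m$, put
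$$L(x)=x-\Big(\sum_ib_i\operatorname{tr}x_i\Big)e,\qquad \delta(p)=1-\sum_ib_ip_i.$$

**Theorem 4.1.** *The mapping $\phi_L$ is Lipschitz if and only if $\delta$ has no zero on the grid and*
$$\delta(p)<0,\ \ p\le p'\quad\Longrightarrow\quad\delta(p')<0. \tag{4.1}$$
*In that case $k=0$ if $\delta(\mathbf r)>0$, and $k=1$ otherwise.*

*Proof.* For $w\perp e$ we have $N_L(w+te)=w+\gamma(w,t)e$. The function $\gamma$ is Lipschitz, and is piecewise linear in $t$ with slope $\delta(p)$ on $\Omega_p$. Thus $\det N_L'=\delta(p)$ on $\Omega_p$, and (R) says that $\delta$ has no zero.

Suppose that $\phi_L$ is Lipschitz. The indices with $b_i\ne0$ form one class, and all other diagonal blocks are identities. So $k\le1$, and each fiber has at most two points. If (4.1) fails, choose a line $w+\mathbb Re$ that meets the types $p',p,0$ in this order. Along it, $\gamma$ has a strict local maximum and later tends to $+\infty$. It takes some value three times, a contradiction.

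Conversely, assume both conditions. If $\delta(\mathbf r)>0$, all slopes are positive, and $N_L$ is a bi-Lipschitz homeomorphism. Otherwise $\gamma(w,\cdot)$ first decreases and then increases, with turning point
$$t_0(w)=\max_{\delta(p)<0}\ \min_{i:\,p_i>0}\big(-\lambda_{p_i}(w_i)\big),$$
where eigenvalues are listed in increasing order. The function $t_0$ is Lipschitz, and the slopes are bounded away from zero. So $N_L$ maps each of $\{t\ge t_0(w)\}$ and $\{t\le t_0(w)\}$ bi-Lipschitz onto $\{w+te:t\ge\gamma(w,t_0(w))\}$. ∎

**Example 4.2.** On a simple algebra, $x\mapsto x-2(\operatorname{tr}x)e$ has a Lipschitz solution mapping with two branches. Using this map on $k$ components and the identity on the others shows that every $k\in\{0,\dots,m\}$ occurs on every $\mathbb V$.

If $m\ge2$, take $b=(2,-2,0,\dots,0)$. All values of $\delta$ are odd, so (R) holds, but (4.1) fails. Thus (S) cannot be omitted from Theorem 3.6 on any nonsimple algebra.

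## 5. Concluding Remarks

Theorem 3.6 decides the Lipschitz continuity of the solution mapping for every linear transformation on every Euclidean Jordan algebra. For nonlinear transformations, we have proved a necessary condition in the $C^1$ case and a sufficient condition in the continuous case. We do not claim that these two conditions coincide.

Smoothness cannot be replaced by continuity in the implication from Q to GUS in Corollary 3.8. On $\mathbb R^2_+$, let $F$ preserve the radius and multiply the polar angle by five. Its normal map winds twice around the origin, so $\phi_F$ is Lipschitz and everywhere nonempty, but not single-valued.
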